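# How Much Can Distribution Mismatch Change the Speed of Policy Gradient Methods?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most implementations of discounted policy gradient weight states by their undiscounted visitation frequencies. For tabular softmax policies, this biased update and the exact one both approach the optimal value at rate $1/t$, and either can have the smaller leading coefficient. We ask how large the difference in speed can be. Asymptotically, the best possible acceleration is exactly the factor $S/(\sum_s\sqrt{d_0(s)})^2$, where $S$ is the number of states and $d_0$ is the initial distribution. With uniform $d_0$, dropping the discount therefore never helps, and we show that discounting more heavily than the policy gradient theorem prescribes never hurts. In finite time, no such comparison holds. We construct MDPs with $\mathrm{poly}(n)$ states and uniform $d_0$ in which the two state distributions agree within a factor $1+O(n2^{-n})$, at every state and under every policy. The biased update solves them in polynomially many iterations, while the exact update needs doubly exponentially many. Rerouting two transitions reverses the roles.

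## 1 Introduction

### 1.1 Problem Description and Motivation

The policy gradient theorem gives weight $\gamma^j$ to the state visited at step $j$. Practical algorithms usually omit this factor. Wang, Zhou, He and Duan (2025) showed that the resulting mismatch is $O(1-\gamma)$. They also computed the limiting ratio of the objective errors of the biased and exact tabular softmax updates, and gave examples in which this ratio falls on either side of one.

These results compare the two updates on a given MDP, in the limit of many iterations. Someone deciding whether to correct the mismatch needs two further answers. How much can the mismatch gain, over all MDPs? And if the two distributions are nearly identical, must the two updates take comparable time to find a good policy? We answer the first question exactly and the second in the negative.

### 1.2 Related work

Thomas (2014) pointed out the bias. Nota and Thomas (2020) showed that the biased direction need not be a gradient and can lead to the worst policy when states share parameters. Zhang et al. (2022) observed that it can nevertheless outperform the corrected direction, and attributed this to representation learning. In the tabular case, Laroche and Tachet des Combes (2021) proved monotone improvement for general state weights, and global convergence whenever the cumulative weight of every state diverges. Wang et al. (2025) found the exact asymptotic coefficients from which we start. To our knowledge, neither a sharp bound on the asymptotic acceleration nor a superpolynomial separation of the two tabular updates has been given.

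Li, Wei, Chi and Chen (2021) proved that exact softmax policy gradient can need $\eta^{-1}S^{2^{\Omega(1/(1-\gamma))}}$ iterations. We borrow three devices from their construction: replicated states, single-action states that supply visitation mass, and a chain in which two- and three-action states alternate to compound delays. A separation requires two more things. The same instance must be easy for one of the updates, and an exponentially small change in the weights must decide which one. We prove the upper and lower bounds directly.

### 1.3 Contributions

- **A sharp limit on asymptotic acceleration.** We determine the infimum of the error ratio for every initial distribution, in both episodic and continuing MDPs. It does not depend on $\gamma$.
- **An ordering of actor discounts.** Under uniform starts, every actor discount above $\gamma$ is asymptotically no faster than the exact update, and every one below $\gamma$ is no slower.
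- **A polynomial versus doubly exponential separation.** An exponentially small mismatch can create or remove the worst-case behavior found by Li et al. (2021). We also show that the mismatch in such a separation cannot be smaller than $e^{-\mathrm{poly}(n)}$.

### 1.4 Organization

Section 2 fixes notation, Section 3 states the results, and Section 4 evaluates an example. Section 5 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Policy gradient methods

**Markov decision processes:** Let $\mathcal S$ be the set of nonterminal states of a finite MDP, and let $S=|\mathcal S|$. The discount factor is $\gamma\in(0,1)$, and the initial distribution $d_0$ is positive on $\mathcal S$. A policy $\pi$ induces a transition matrix $P^\pi$ on $\mathcal S$, which is stochastic in continuing MDPs and substochastic in episodic MDPs. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the $\gamma$-discounted value, action-value and advantage functions. The objective is $J(\pi)=d_0^\top V^\pi$, with optimum $J^*$.

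**Assumption 1 (Absorption or ergodicity).** Under every stationary policy, an episodic MDP terminates almost surely, and a continuing MDP is irreducible and aperiodic.

### 2.2 Distribution mismatch

For an *actor discount* $\beta\in[0,1]$, let
$$
\mu_{\pi,\beta}^\top=d_0^\top(I-\beta P^\pi)^{-1},\qquad d_{\pi,\beta}=\frac{\mu_{\pi,\beta}}{\mathbf 1^\top\mu_{\pi,\beta}}.
$$
In continuing MDPs, $d_{\pi,1}$ denotes the stationary distribution. For the softmax policy $\pi_t(a|s)\propto e^{\theta_{t,s,a}}$, we study the update
$$
\theta_{t+1,s,a}=\theta_{t,s,a}+\eta\,d_{\pi_t,\beta}(s)\,\pi_t(a|s)A^{\pi_t}(s,a). \tag{1}
$$
The choice $\beta=\gamma$ gives the normalized **exact** update, and $\beta=1$ gives the **biased** update. All these updates distribute the same total weight over the states. We write $E_t^\beta=J^*-J(\pi_t)$.

## 3 Main results

### 3.1 Asymptotic comparison

The next assumption is used only in this subsection.

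**Assumption 2 (Unique optimal action).** All states have the same action set $\mathcal A$, with $|\mathcal A|\ge2$, and the optimal policy $\pi^*$ is unique.

Abbreviate $d_\beta=d_{\pi^*,\beta}$. Under Assumptions 1 and 2, Wang et al. (2025, Theorem 2) prove, for $\beta\in\{\gamma,1\}$ and every $\eta>0$,
$$
\lim_{t\to\infty}tE_t^\beta=\frac{|\mathcal A|-1}{\eta|\mathcal A|}\sum_s\frac{\mu_{\pi^*,\gamma}(s)}{d_\beta(s)}.
$$
Their proof uses only that the state weights are continuous in the policy and bounded away from zero. It thus covers every $\beta<1$, since $d_{\pi,\beta}\ge(1-\beta)d_0$. With a common stepsize,
$$
\rho_\beta:=\lim_{t\to\infty}\frac{E_t^\beta}{E_t^\gamma}=\frac1S\sum_s\frac{d_\gamma(s)}{d_\beta(s)}. \tag{2}
$$
A ratio below one means acceleration.

**Theorem 1 (Maximal asymptotic acceleration).** *Under Assumptions 1 and 2, every $\beta\in(\gamma,1]$ satisfies*
$$
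\rho_\beta\ \ge\ B(d_0):=\frac1S\Big(\sum_s\sqrt{d_0(s)}\Big)^2 .
$$
*For every $\gamma$ and $d_0$, the infimum of $\rho_1$ equals $B(d_0)$, both over episodic MDPs and over continuing MDPs.*

*Proof.* See Appendix B.1. ∎

We have $B(d_0)\le1$, with equality only for uniform $d_0$. Hence the biased update accelerates convergence in some MDP if and only if the initial distribution is not uniform. In the uniform case we can say more.

**Theorem 2 (Ordering under uniform starts).** *Suppose that Assumptions 1 and 2 hold and that $d_0$ is uniform. Then*
$$
\rho_\beta\le1\quad(0\le\beta<\gamma),\qquad
\rho_\beta\ge1+\sum_s\frac{(d_\gamma(s)-d_\beta(s))^2}{d_\beta(s)}\quad(\gamma<\beta\le1).
$$
*If $d_\gamma$ is not uniform, then $\rho_\beta<1$ on $(0,\gamma)$ and $\rho_\beta>1$ on $(\gamma,1]$.*

*Proof.* See Appendix B.2. ∎

Under uniform starts, the exact update is therefore asymptotically dominated by any fixed $\beta\in(0,\gamma)$. Common practice departs from it in the opposite direction.

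### 3.2 Finite-time comparison

One might now expect that, with uniform starts and a small mismatch, the biased update is at most slightly slower and never much faster. Both expectations fail. As in Li et al. (2021), action sets may now depend on the state.

**Theorem 3 (Separation under exponentially small mismatch).** *Let $n$ be a sufficiently large integer, and let*
$$
2^{-n}\le1-\gamma\le\frac1{256n}.
$$
*Call either one of the biased and exact updates "fast" and the other "slow". There is an episodic MDP with $n\le S\le n^{77}$ states, at most three actions per state, rewards in $[-1,0]$, uniform $d_0$, and episodes of at most $33n$ steps, with the following properties.*

*(a) For every policy and state, $\gamma^{33n}\le d_{\pi,\gamma}(s)/d_{\pi,1}(s)\le\gamma^{-33n}$.*

*(b) From $\theta_0=0$, with any $\eta\in(0,1]$, the fast update satisfies*
$$
J^*-J(\pi_t)\le\frac{S^3}{\eta t}\qquad\text{for all }t\ge1.
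$$

*(c) From $\theta_0=0$, with any $\eta\in(0,1]$, the slow update satisfies*
$$
J^*-J(\pi_t)\ge\frac1{20}\qquad\text{for all }t\le\frac{S^{2^n}}{\eta}.
$$

*Proof.* See Appendices C.1–C.5. ∎

At $1-\gamma=1/(256n)$, the lower bound has the order obtained by Li et al. (2021), yet changing the actor discount makes the instance easy. At $1-\gamma=2^{-n}$, the relative mismatch is $O(n2^{-n})$. The separation persists if the two updates use different stepsizes in $(0,1]$.

The construction rests on a race. A *gate* state chooses between two identical groups of states. The group that is visited more learns faster, which makes the gate choose it more often. This feedback amplifies an exponentially small head start in polynomial time, and we arrange that the actor discount decides which group gets the head start. A long chain of states waits for one of the groups to learn. If that group wins, the delays along the chain only add up. If it loses, the delay is raised to a fixed power at every second step along the chain.

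**Corollary 1 (Continuing MDPs).** *The separation also holds in continuing MDPs satisfying Assumption 1. In (b) and (c), the error is replaced by $(1-\gamma)(J^*-J(\pi_t))$, and $1/20$ is replaced by $1/(660n)$.*

*Proof.* See Appendix C.6. ∎

The last result limits how quickly a mismatch can be amplified.

**Theorem 4 (Limit on amplification).** *Suppose that episodes have at most $L$ steps and rewards lie in $[-1,1]$. With a common initialization and stepsize,*
$$
|E_t^1-E_t^\gamma|\le L^2(1-\gamma)\,e^{16L^2\eta t}.
$$

*Proof.* See Appendix C.7. ∎

If $L$ and $\eta t$ are polynomial in $n$, a constant gap between the two errors thus requires $1-\gamma\ge e^{-\mathrm{poly}(n)}$. In this sense the exponential scale in Theorem 3 is optimal.

## 4 Numerical Examples

Consider the two-state continuing MDP of Wang et al. (2025), with $\gamma=0.7$ and action-independent transition matrix
$$
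P=\begin{bmatrix}0.95&0.05\\0.20&0.80\end{bmatrix}.
$$
Here $d_\beta(s_1)=0.8+\frac{1-\beta}{1-0.75\beta}(d_0(s_1)-0.8)$, so (2) can be evaluated in closed form. Their accelerated case has $d_0=(0.99,0.01)$ and $\rho_1=0.775$. By Theorem 1, no MDP with that initial distribution has a ratio below $0.599$. With uniform $d_0$, the same MDP shows the ordering of Theorem 2:

| $\beta$ | 0 | 0.5 | 0.7 (exact) | 0.9 | 1 (biased) |
|---|---|---|---|---|---|
| $\rho_\beta$ | 1 | 0.988 | 1 | 1.098 | 1.355 |

## 5 Conclusion

The asymptotic gain from dropping the discount is limited exactly by the nonuniformity of the initial distribution. Before the asymptotic regime, an exponentially small mismatch can decide between polynomial and doubly exponential running time, in favor of either update. Closeness of the two distributions therefore does not transfer a running-time guarantee from one update to the other. The separating instances are worst-case constructions for noise-free updates, and we have not optimized their polynomial exponents.

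## Appendix A. Auxiliary lemmas

The first lemma combines the standard restart-chain description of discounted distributions with a classical inequality for stationary chains (Friedland and Karlin, 1975; Donsker and Varadhan, 1975).

**Lemma 1 (Comparison of two discounts).** *Fix a policy $\pi$, write $d_b=d_{\pi,b}$, and let $0\le\beta<\alpha\le1$. Then $\phi=d_\beta/d_\alpha$ satisfies*
$$
\sum_s\frac{d_0(s)}{\phi(s)}\le1,\qquad \sum_sd_0(s)\phi(s)\ge\sum_sd_\alpha(s)\phi(s)^2. \tag{3}
$$
*If $\phi$ is constant, then $d_\beta=d_\alpha=d_0$. If it is not constant and $0<\beta<\alpha<1$, the first inequality is strict.*

*Proof.* Let $P=P^\pi$, and define the stochastic matrix $\bar P=\alpha P+(\mathbf 1-\alpha P\mathbf 1)d_0^\top$. For $b\in\{\alpha,\beta\}$, the vector $d_b^\top-b\,d_b^\top P$ is a multiple of $d_0^\top$. Hence so is $d_b^\top-(b/\alpha)d_b^\top\bar P$, and summing coordinates identifies the multiple as $1-b/\alpha$. With $r=\beta/\alpha$, this gives
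$$
d_\alpha^\top\bar P=d_\alpha^\top,\qquad (1-r)d_0^\top=d_\beta^\top-r\,d_\beta^\top\bar P .
$$
The claim about constant $\phi$ follows.

Let $(X,X')$ be one step of $\bar P$ started from $d_\alpha$. For every function $\psi$,
$$
(1-r)\sum_sd_0(s)\psi(s)=\mathbb E[\phi(X)\psi(X)]-r\,\mathbb E[\phi(X)\psi(X')].
$$
Take $\psi=1/\phi$. Since $X$ and $X'$ have the same law,
$$
\mathbb E\frac{\phi(X)}{\phi(X')}\ge1+\mathbb E\log\frac{\phi(X)}{\phi(X')}=1,
$$
which proves the first inequality. If $\alpha<1$, all entries of $\bar P$ are positive, so this step is strict for nonconstant $\phi$. For the second inequality, take $\psi=\phi$ and use $\mathbb E[\phi(X)\phi(X')]\le\mathbb E\phi(X)^2$. ∎

For the next lemma, fix a state and let a prime denote the next iterate. Write
$$
h=\eta\,d_{\pi_t,\beta}(s),\qquad v_a=\theta_a'-\theta_a=h\pi_aA_a,\qquad Z=\sum_ae^{\theta_a},\qquad y_a=e^{-\theta_a}.
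$$
We call $h$ the *step* of the state. Part (a) is a version of the statewise improvement bounds of Laroche and Tachet des Combes (2021) and Liu, Li and Wei (2024). The variables $y_a$ are those used by Wang et al. (2025).

**Lemma 2 (One update).** *Suppose that $\theta_0=0$, $\eta\le1$, and all advantages lie in $[-1,1]$.*

*(a) $V^{\pi_{t+1}}(s)-V^{\pi_t}(s)\ge e^{-2}h\sum_a(\pi_aA_a)^2$.*

*(b) The logits of each state sum to zero, and*
$$
y_a'-y_a=-hA_a/Z+r_a,\qquad 0\le r_a\le y_av_a^2 .
$$
*Moreover, $\theta_{t,a}\ge-\log(1+\sum_{j<t}h_j)$.*

*Proof.* Since $\sum_a\pi_aA_a=0$ and $|v_a|\le1$,
$$
\sum_a\pi_a'A_a=\frac{\sum_a\pi_aA_a(e^{v_a}-1)}{\sum_a\pi_ae^{v_a}}\ge e^{-2}h\sum_a(\pi_aA_a)^2 .
$$
The value increment is $(I-\gamma P^{\pi_{t+1}})^{-1}$ applied to this nonnegative vector, which proves (a).

For (b), use $\sum_av_a=0$, $y_av_a=hA_a/Z$, and $0\le e^{-v}-1+v\le v^2$ for $|v|\le1$. A state with at least two actions has $Z\ge2$, so $y_a'-y_a\le2h/Z\le h$. At a single-action state the logit stays zero. ∎

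## Appendix B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

Apply Lemma 1 to the discounts $\gamma<\beta$, so that $\phi=d_\gamma/d_\beta$. By Cauchy–Schwarz,
$$
\Big(\sum_s\sqrt{d_0(s)}\Big)^2\le\sum_s\phi(s)\cdot\sum_s\frac{d_0(s)}{\phi(s)}\le S\rho_\beta .
$$

For sharpness, take two actions with rewards $0$ and $-1$ and identical transitions. Let $q$ be the distribution proportional to $\sqrt{d_0}$. In the continuing case, take $P=(1-\epsilon)I+\epsilon\mathbf 1q^\top$. In the episodic case, let state $s$ terminate with probability $\epsilon\sqrt{d_0(s)}$ and otherwise return to itself. In both cases $d_1=q$, while $d_\gamma\to d_0$ as $\epsilon\to0$. Hence $\rho_1\to S^{-1}\sum_sd_0(s)/q(s)=B(d_0)$. ∎

### B.2 Proof of Theorem 2

For uniform $d_0$, we have $\rho_\beta=\sum_sd_0(s)d_\gamma(s)/d_\beta(s)$. If $\beta<\gamma$, apply the first inequality in (3) to the pair $\beta<\gamma$. If $\beta>\gamma$, apply the second to the pair $\gamma<\beta$. When $d_\gamma\ne d_0$, Lemma 1 shows that $d_\beta\neq d_\gamma$, which gives both strict inequalities. ∎

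## Appendix C. Proofs for Section 3.2

In Appendices C.1–C.6, $n$ is large and $\beta\in\{\gamma,1\}$. The letter $c$ denotes a positive absolute constant that may change between uses. All asymptotic notation is uniform in $\gamma$, $\eta$ and $t$.

### C.1 Construction

Set
$$
H=32n,\qquad k=3n,\qquad \lambda=\frac1{32H},\qquad \delta_i=\frac14-4\lambda i\quad(0\le i\le H),
$$
$$
\sigma=n^{-10},\qquad K=n^9,\qquad N=n^{12},\qquad F=n^{75}.
$$
Then $\delta_i\in[1/8,1/4]$ and $1-\gamma\le4\lambda$.

Costs are negative rewards. A *block* is a set of identical states, and a transition to a block selects one of its states uniformly. The MDP has a *long side* with levels $0,\dots,H$ and a *short side* with levels $0,\dots,k$.

- **Clocks.** Level $0$ of each side is a block of $N$ states, called its clock. Its two actions cost $0$ and $1$, and both terminate.
- **Higher levels.** Each level $i\ge1$ is a block of $K$ states. The action *go* costs $0$ and moves to level $i-1$. The action *stop* costs $\delta_i$ and terminates.
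- **Traps.** Levels $k+2,k+4,\dots,15n$ of the long side have a third action, *probe*. It costs $\delta_i-\sigma\gamma\delta_{i-1}$, moves to level $i-1$ with probability $\sigma$, and otherwise terminates. The other levels $i\ge1$ are called *plain*.
- **Gate.** One state has two actions of cost $0$, leading to the two clocks.
- **Feeders.** These states have one action, of cost $0$. There are $F$ feeders leading to each level $i\ge1$, and $nF$ leading to the gate.
- **Head start.** There are three more feeders. The first leads to one clock. The second leads to the third. The third leads to the other clock with probability $2/(3+\gamma)$ and otherwise terminates.

Thus $S=(36+o(1))nF$, and episodes have at most $H+2\le33n$ steps. It follows that $\gamma^{33n}\mu_{\pi,1}\le\mu_{\pi,\gamma}\le\mu_{\pi,1}$, which proves Theorem 3(a).

All optimal values are zero. Write $U=-V^{\pi_t}$ for the cost of a state and $g_a=-Q^{\pi_t}(\cdot,a)$ for the cost of an action. These lie in $[0,1]$, and $A_a=U-g_a$. By Lemma 2, every $U$ is nonincreasing in time. States in a block have equal logits at all times, so we index quantities by blocks, and we usually omit $t$. At level $i\ge1$,
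$$
g_{\rm go}=\gamma U_{i-1},\qquad g_{\rm stop}=\delta_i,\qquad g_{\rm probe}=\delta_i+\sigma\gamma(U_{i-1}-\delta_{i-1}). \tag{4}
$$
In particular, every action other than go has cost within $\sigma$ of $\delta_i$.

A two-action state has logits $(\theta,-\theta)$ and evolves by
$$
\theta'=\theta+hf(\theta)(g_2-g_1),\qquad f(\theta)=\frac1{4\cosh^2\theta}. \tag{5}
$$

**Masses.** The mass of a block $\mathcal B$ is $m=S\sum_{s\in\mathcal B}\mu_{\pi_t,\beta}(s)$. Its states have step $h=\xi m/|\mathcal B|$, where $\xi=\eta/(S\,\mathbf 1^\top\mu_{\pi_t,\beta})\ge\eta/(33nS)$.

Let $q_i$ be the probability of go at level $i$, and let $p$ be the probability that the gate selects the side under consideration. The gate has mass $m_g=1+\beta nF$. With $m_*=K+\beta F$,
$$
m_i=m_*+\beta m_{i+1}\big(q_{i+1}+\sigma\pi_{i+1}({\rm probe})\big)\quad(i\ge1),\qquad
m_0=b+\beta m_gp+\beta m_1q_1, \tag{6}
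$$
where missing levels and actions contribute zero.

The constant $b$ equals $N+\beta$ for the clock with the single feeder, and $N+2\beta(1+\beta)/(3+\gamma)$ for the clock with the pair. The second value minus the first is
$$
\frac{1-\gamma}{3+\gamma}\quad\text{if }\beta=1,\qquad -\frac{\gamma(1-\gamma)}{3+\gamma}\quad\text{if }\beta=\gamma. \tag{7}
$$
Call the side with larger $b$ the *winner* and the other the *loser*. By (7), the two updates have opposite winners. Attach the head-start feeders so that the long side is the winner for the fast update.

**Time scales.** Let $h_i$ and $h_g$ be the steps at level $i\ge1$ and at the gate. Put $\bar h=\xi m_*/K$. Let $\tau_t$ and $G_t$ be the sums of $\bar h$ and of $h_g$ over the iterations before $t$. From (6),
$$
\bar h\le h_i\le\min\{H\bar h,1/K\},\qquad G_t=\Theta(n^{10}\tau_t),\qquad c\,n^{-11}\eta t\le\tau_t\le\eta t. \tag{8}
$$
Lemma 2(a) then gives, at each level $i\ge1$,
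$$
\sum_t\sum_av_a^2\le e^2/K\le1. \tag{9}
$$

### C.2 Each level waits for the one below

On either side, let $t_i$ be the first iteration with $U_i<\delta_i-\lambda$, and let $T_i=\tau_{t_i}$. We use the convention $\tau_\infty=\infty$.

**Lemma 3 (Waiting).** *Let $i\ge1$. Then $t_i\ge t_{i-1}$. For $t<t_{i-1}$, level $i$ has $q_i\le1/2$ and $A_{\rm go}\le-\lambda/2$. Consequently, for every $t$,*
$$
\sum_{j<\min(t,t_{i-1})}h_{i,j}\,q_{i,j}\le\frac2\lambda\log(1+H\tau_t). \tag{10}
$$
*Before $t_0$, every level $i\geq1$ of that side has $m_i\le3m_*$.*

*Proof.* For $t<t_{i-1}$, we have $g_{\rm go}\ge\gamma(\delta_{i-1}-\lambda)\ge\delta_i+2\lambda$. Thus $U_i\ge\delta_i-\sigma$, which gives $t_i\ge t_{i-1}$.

At these times, go is worse than every other action by at least $\lambda$, so $A_{\rm go}\le-\lambda(1-q_i)$. Its logit therefore decreases from zero. Since some other logit is nonnegative, $q_i\le1/2$. Summing $v_{\rm go}\le-\lambda h_iq_i/2$ and applying Lemma 2(b) gives (10). Finally, before $t_0$, (6) yields $m_i\le m_*+(1/2+\sigma)m_{i+1}$. ∎

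### C.3 The race

**Lemma 4 (Amplification).** *The winner's clock has $U_0\le1/100$ once $\tau_t\ge n^3$. The loser has $T_0\ge n^{64}$.*

*Proof.* Label the winner $+$ and the loser $-$. Let $x_\pm$ be the logit of the zero-cost action at each clock, so that the clock costs are $U_\pm=1/(1+e^{2x_\pm})$. Let $h_\pm$ be the clock steps, and let $\vartheta$ be the gate's logit for the winner. By (5),
$$
x_\pm'=x_\pm+h_\pm f(x_\pm),\qquad \vartheta'=\vartheta+h_gf(\vartheta)\gamma(U_--U_+). \tag{11}
$$
Set
$$
u=x_+-x_-,\qquad \epsilon=\frac{b_+-b_-}{m_g}\in[2^{-n}n^{-77},1],\qquad \zeta=\vartheta+\epsilon .
$$

*Step 1: the gate commits to the winner.* Let $t_r$ be the first iteration with $\vartheta\ge1$ or $G_t\ge n^8$. By (6), $h_\pm=O(h_g/N)$. Up to $t_r$ we therefore have $0\le x_\pm=O(n^{-4})$ and $\tau_t=O(n^{-2})$. In particular, neither side has reached $t_0$.

The longer chain also breaks the symmetry between the clocks, and we must show that its effect is smaller than the head start. For a quantity $X$ defined on both sides, write $[X]=|X^+-X^-|$. Let $\theta_i$ be the go logit of level $i$. We prove by induction on $t\le t_r$ that $u$ and $\vartheta$ are nondecreasing on $[0,t]$, and that
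$$
u\le\frac{G_t}{N}\zeta,\qquad [\theta_i]\le e_i:=u+(3/4)^{k-i}\quad(1\le i\le k). \tag{12}
$$

These statements hold at $t=0$. Assume them through time $t<t_r$. Then $[q_i]\le e_i/2$, and Lemma 3, (4) and (6) give
$$
[U_i]\le\tfrac12[U_{i-1}]+\tfrac12e_i\quad(i\le k),\qquad
[m_i]\le\tfrac12[m_{i+1}]+\tfrac32m_*e_{i+1}\quad(i<k).
$$
We also have $[U_0]\le u$, $[m_k]\le3m_*e_k$ and $e_i\le e_{i+1}\le\frac43e_i$. Induction on the level gives $[U_i]\le e_i$ and $[m_i]\le6m_*e_i$.

By (5), the increments of $\theta_i^+$ and $\theta_i^-$ differ by $O(\bar he_i)$. Since $e_i$ has been nondecreasing in time, summation gives
$$
[\theta_i]_{t+1}=O(\tau_{t+1}e_{i,t})\le e_{i,t}. \tag{13}
$$

Next, $e_1=o(\zeta)$, because $u\le n^{-4}\zeta$ and $(3/4)^{3n}=o(\epsilon)$. Since $p_+-p_-=\tanh\vartheta$ and $[m_1q_1]=O(m_*e_1)$, (6) gives
$$
h_+-h_-=\frac{h_g}{N}\big(\epsilon+\beta\tanh\vartheta+o(\zeta)\big).
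$$
In (11), we have $f(x_+)=1/4-o(1)$ and $|f(x_+)-f(x_-)|=O(u)=o(\zeta)$. We also have $f(\vartheta)\ge f(1)>1/10$ and $U_--U_+=(1/2-o(1))u$. Hence
$$
\frac{h_g\zeta}{10N}\le u'-u\le\frac{h_g\zeta}{N},\qquad \zeta'-\zeta\ge\frac{h_gu}{25}. \tag{14}
$$
Together, (13) and (14) complete the induction.

By (14), the quantity $\Lambda=\zeta+\sqrt N u$ satisfies $\Lambda'\ge(1+h_g/(25\sqrt N))\Lambda$. It starts at $\epsilon$ and is $O(\sqrt N)$ at $t_r$. Therefore
$$
G_{t_r}=O\big(\sqrt N\log(N/\epsilon)\big)=O(n^7)<n^8,
$$
so $\vartheta\ge1$ at $t_r$.

*Step 2: the loser is starved of visits.* Let $\hat t$ be the first iteration with $x_->1/2$. Before $\hat t$ we have $U_->1/4$, so $\hat t$ is at most the loser's $t_0$.

If $t_r\le t<\hat t$ and $\vartheta\ge1$, then $p_+\ge0.88$. By (6) and Lemma 3,
$$
h_+\ge0.8\,h_g/N,\qquad h_-\le(0.12+o(1))\,h_g/N\le h_+/5. \tag{15}
$$
The map $x\mapsto x+hf(x)$ is increasing for $h\le1$. Thus $u\ge0$ and $\vartheta\ge1$ persist until $\hat t$, and $\vartheta$ remains nondecreasing.

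While $x_+\le1$, (15) gives $u'-u\ge h_+/10-h_-/4\ge h_g/(25N)$. If $x_+>1$ and $t<\hat t$, then $u>1/2$. It follows that $u\ge c/n$, and hence $U_--U_+\ge c/n$, whenever $t<\hat t$ and $G_t\ge N/n$. At those times, $\vartheta'-\vartheta\ge c\,h_gp_-/n$.

Suppose that $\tau_{\hat t}<n^{64}$. Lemma 2(b) gives $\vartheta_{\hat t}=O(\log n)$, so
$$
\sum_{t<\hat t}h_gp_-\le N/n+O(n\log n).
$$
Using (6) and (10), we obtain
$$
\sum_{t<\hat t}h_-\le\frac{b_-K\tau_{\hat t}}{Nm_*}+\frac1N\sum_{t<\hat t}h_gp_-+\frac KN\sum_{t<\hat t}h_1^-q_1^-=O(1/n).
$$
This contradicts $x_->1/2$ at $\hat t$. Hence $\tau_{\hat t}\ge n^{64}$, which proves the second claim.

Finally, (15) shows that $x_+$ exceeds $3$ by the time $G_t=O(N)$, that is, by $\tau_t=O(n^2)$. This proves the first claim. ∎

### C.4 Proof of Theorem 3(b)

Here the long side is the winner. We first show that delays only add up along the chain.

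**Lemma 5 (Additive delay).** *For each level $i\ge1$,*
$$
\sum_{j<t}\bar h_j\,(U_{i,j}-U_{i-1,j})\le O\big(n\log(2+H\tau_t)+n^{-4}\tau_t\big).
$$
*This holds for all $t$ on the short side, and for $\tau_t\le n^4+1$ on the long side.*

*Proof.* Let $\theta$, $v$, $q$ and $A$ refer to the go action at level $i$. All sums run over $j<t$. Since $U_i-U_{i-1}\le A$ and $|A|\le1$,
$$
\bar h(U_i-U_{i-1})\le h_iA+(h_i-\bar h)\mathbf 1\{A<0\}. \tag{16}
$$
If $A<0$, then $U_i\ge\delta_i-\sigma$, so the current iteration precedes $t_i$. Moreover, $h_i-\bar h\le h_{i+1}(q_{i+1}+\sigma)$, and this difference is zero at the top level. By (10) at level $i+1$, the last terms in (16) sum to at most $\frac2\lambda\log(1+H\tau_t)+\sigma H\tau_t$.

It remains to sum $h_iA=v/q$. At a plain level, put $z=0$ and $\varphi(\theta)=1+e^{-2\theta}$, so that $1/q=\varphi(\theta)$. At a trap, put $z=(\theta_{\rm probe}-\theta_{\rm stop})/2$ and $\varphi(\theta)=1+2e^{-3\theta/2}$, and note that $1/q=1+2e^{-3\theta/2}\cosh z$. In both cases,
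$$
0\le1/q-\varphi(\theta)\le z^2/q,\qquad |d\varphi/d\theta|\le2\varphi .
$$
Let $\Phi(\theta)=\int_0^\theta\varphi$. Taylor's formula and $v^2/q\le h_i^2$ give
$$
h_iA\le\Phi(\theta+v)-\Phi(\theta)+O(h_i^2)+z^2h_i .
$$
By Lemma 2(b), $\theta_t\le2\log(1+H\tau_t)$. Also $\Phi(\theta)\le\max(\theta,0)+4/3$ and $\sum h_i^2\le H\tau_t/K$. The lemma follows once we show that $z^2=O(n^{-5})$ at a trap.

Abbreviate probe and stop by ${\rm p}$ and ${\rm s}$. Using $v_{\rm p}+v_{\rm s}=-v$, we find
$$
2(z'-z)=-v\tanh z+h_i\frac{2\pi_{\rm p}\pi_{\rm s}}{\pi_{\rm p}+\pi_{\rm s}}(A_{\rm p}-A_{\rm s}).
$$
Thus $|z'|\le|z|(1+\frac12\max(-v,0))+\sigma h_i$.

Since $g_{\rm go}$ is nonincreasing, time splits into three consecutive intervals:

- While $g_{\rm go}>\delta_i+\sigma$, the logit $\theta$ decreases, by at most $\log(1+H\tau_t)$ in total.
- While $|g_{\rm go}-\delta_i|\le\sigma$, we have $|v|\le2\sigma h_i$.
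- Afterwards, $v>0$.

As $H\tau_t=O(n^5)$, we conclude that
$$
|z|\le\sigma H\tau_t\sqrt{1+H\tau_t}\,e^{\sigma H\tau_t}=O(n^{-5/2}).\qquad∎
$$

Sum Lemma 5 over the levels and use the monotonicity of $U_i$ in time:
$$
\tau_tU_{i,t}\le\sum_{j<t}\bar h_jU_{0,j}+O\big(n^2\log(2+H\tau_t)+n^{-3}\tau_t\big). \tag{17}
$$
On the long side, apply (17) at the first $t$ with $\tau_t\ge n^4$. By Lemma 4, every level then has $U_i\le1/50$.

On the short side, the clock has step at least $\xi\ge c\,n^{-66}\bar h$. It therefore has $U_0\le1/100$ once $\tau_t\ge n^{67}$, and (17) gives $U_i\le1/50$ once $\tau_t\ge n^{68}$.

The gate and the feeders cost no more than their most costly successor. By (8), all states have $U\le1/50$ from some iteration $\bar t=O(n^{79}/\eta)$ onward.

Now let $t\ge\bar t$ and write $E_t=J^*-J(\pi_t)$. Every positive immediate cost is at least $1/10$, and no state has more than two actions of immediate cost zero. Each state therefore has such an action $a^*(s)$ with probability at least $2/5$. The policy $a^*$ is optimal, so the performance difference lemma (Kakade and Langford, 2002) expresses $E_t$ as an expected discounted sum of at most $33n$ terms $A^{\pi_t}(s,a^*(s))$. Some state thus has $A^{\pi_t}(s,a^*(s))\ge E_t/(33n)$.

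Its step is at least $\eta/(33nS)$, so Lemma 2(a) gives
$$
E_t-E_{t+1}\ge\frac{c\,\eta E_t^2}{n^3S^2}.
$$
Hence $1/E_t\ge c\,\eta(t-\bar t)/(n^3S^2)$, which proves (b) for $t\ge2\bar t$. For $t<2\bar t$, the claimed bound exceeds one. ∎

### C.5 Proof of Theorem 3(c)

Here the long side is the loser. We show that a trap compounds any delay that is already large.

**Lemma 6 (Compounding delay).** *If $i$ is a trap and $T:=T_{i-2}\ge n^{64}$, then $T_i\ge T^{9/8}$.*

*Proof.* We may assume that $T$ is finite. Suppose that $T_i<T^{9/8}$, and consider only iterations up to $t_i$. Put $\ell=\log T$ and $\nu=n^{-3}T^{-1/8}$. Let $t^*$ be the first iteration with $U_{i-1}<\delta_{i-1}-\nu$. Level $i-1$ is plain and has $U_{i-1}\ge\delta_{i-1}$ before $t_{i-2}$. Therefore $t_{i-2}\le t^*\le t_{i-1}$.

*Step 1: probe and stop are almost tied until $t^*$.* In this step, $\theta$, $v$ and $q$ refer to the go action at level $i-1$. By (5), $v=h_{i-1}f(\theta)\alpha_t$, where $\alpha_t=\delta_{i-1}-\gamma U_{i-2,t}$. This sequence is nondecreasing, and it is at most $-2\lambda$ before $t_{i-2}$.

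Let $\Psi(\theta)=\int_0^\theta1/f$. Since $|v|\le1/4$, each increment of $\Psi$ equals $h_{i-1}\alpha_t$ times a factor in $[1/2,2]$. If $\theta_t>0$, then $t>t_{i-2}$ and
$$
0<\Psi(\theta_t)\le-\lambda T+2HT^{9/8}\max(\alpha_t,0).
$$
This forces $\alpha_t>2\nu$, and so $U_{i-1}=\delta_{i-1}-q\alpha_t<\delta_{i-1}-\nu$. Hence $q\le1/2$ before $t^*$, and at those times
$$
h_{i-1}|U_{i-1}-\delta_{i-1}|=|v|/(1-q)\le2|v|.
$$
Up to $t^*$, the logit $\theta$ first falls and then rises, and it stays in $[-O(\ell),1]$. Its total variation is thus $O(\ell)$. By (4) and $h_i\le Hh_{i-1}$, the trap satisfies
$$
\sum_{t<t^*}h_i|g_{\rm s}-g_{\rm p}|=O(\ell),\qquad g_{\rm s}-g_{\rm p}\ge\sigma\nu/2\quad(t\ge t^*). \tag{18}
$$

*Step 2: go is strongly suppressed at $t^*$.* From now on, all variables belong to level $i$. Put $y=y_{\rm go}$ and $D=y_{\rm s}-y_{\rm p}$. By Lemma 2(b),
$$
D'-D=\frac{h_i}{Z}(g_{\rm s}-g_{\rm p})+r_{\rm s}-r_{\rm p},\qquad Z=\frac1y+y(y_{\rm s}+y_{\rm p}). \tag{19}
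$$
Since $y\,y_{\rm s}y_{\rm p}=1$, whenever $y\ge1$ we have
$$
y_{\rm s}\le1+\max(D,0),\qquad y_{\rm p}\le1+\max(-D,0). \tag{20}
$$
Lemma 3 gives $y\ge1$ up to $t^*$. Before $t^*$, therefore,
$$
1+|D'|\le(1+|D|)\Big(1+\sum_av_a^2\Big)+h_i|g_{\rm s}-g_{\rm p}|.
$$
By (9) and (18), $|D|=O(\ell)$ up to $t^*$, and so $Z=O(y\ell)$. Lemmas 2 and 3 give $y'-y\ge h_i\lambda/(2Z)$, and hence $(y')^2-y^2\ge c\,h_i\lambda/\ell$. Thus $Y:=y_{t^*}$ satisfies
$$
Y\ge c\sqrt{T/(n\ell)}. \tag{21}
$$

*Step 3: recovery is slow.* At $t_i$ we have $(1-q_i)(\delta_i-\sigma)\le U_i<\delta_i-\lambda$. Hence $q_i\ge\lambda/2$, and $y=1/(q_iZ)\le2/\lambda<Y/2$. Let $\tilde t\in(t^*,t_i]$ be the first iteration after $t^*$ with $y<Y/2$, and put
$$
\Sigma_t=\sum_{t^*\le j<t}h_{i,j}/Z_j .
$$
Since $y'-y\ge-h_i/Z$, we have $\Sigma_{\tilde t}>Y/2$.

On $[t^*,\tilde t)$ we have $y\ge Y/2\geq1$, so (18)–(20) give
$$
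D'-D\ge\frac{\sigma\nu h_i}{2Z}-\big(1+\max(-D,0)\big)v_{\rm p}^2 .
$$
By (9), the factor $1+\max(-D,0)$ remains $O(\ell)$. Summing gives $D_t\ge\sigma\nu\Sigma_t/2-O(\ell)$.

By (21), $\ell=o(\sigma\nu Y)$. Every $t<\tilde t$ with $\Sigma_t\ge Y/4$ therefore has $D\ge c\,\sigma\nu Y$, and so $Z\ge yD\ge c\,\sigma\nu Y^2$. These iterations increase $\Sigma$ by at least $Y/4-1$ in total. Consequently,
$$
HT^{9/8}\ge\sum_{t<\tilde t}h_i\ge c\,\sigma\nu Y^3\ge c\,n^{-29/2}T^{11/8}\ell^{-3/2}.
$$
This says that $T^{1/4}=O(n^{31/2}\log^{3/2}T)$, which is false for $T\ge n^{64}$ and large $n$. ∎

Lemmas 3 and 4 give $T_k\ge T_0\ge n^{64}$. There are $6n$ traps, and $(9/8)^6>2.02$. Lemma 6 therefore yields
$$
T_{15n}\ge n^{64(9/8)^{6n}}>S^{2^n}.
$$
If $t\le S^{2^n}/\eta$, then $\tau_t<T_{15n}$ by (8). By Lemma 3, each of the $17n$ levels above level $15n$ has $U_i\ge1/8-\lambda$. Their feeders alone contribute
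$$
J^*-J(\pi_t)\ge\frac{17nF}{S}\,\gamma\Big(\frac18-\lambda\Big)=\frac{17}{288}-o(1)>\frac1{20}.\qquad∎
$$

### C.6 Proof of Corollary 1

Add a path of $33n$ single-action states of cost zero that ends in termination. Route the early terminating transitions through this path, so that all episodes from a given state $s$ have the same length $L(s)\le33n$. The clocks keep $L(s)=1$. Let $d_0$ be uniform on the enlarged state set. This changes only $S$ and $\xi$, within the bounds used above, so Theorem 3 still holds.

Now replace termination by a restart from $d_0$. The resulting chain is irreducible and aperiodic under every policy, and its distributions $d_{\pi,\beta}$ are the episodic ones. Its action values are
$$
Q_{\rm cont}(s,a)=Q_{\rm ep}(s,a)+\gamma^{L(s)}J_{\rm cont},
$$
so the advantages and the iterates are unchanged.

Finally, $J_{\rm cont}=J_{\rm ep}/(1-\mathbb E_{s\sim d_0}\gamma^{L(s)})$, and the denominator lies between $1-\gamma$ and $33n(1-\gamma)$. Both bounds follow. ∎

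### C.7 Proof of Theorem 4

Let $W_\beta(\theta)$ be the update direction in (1). As in Theorem 3(a), the two state distributions are within a factor $\gamma^{-L}$ of each other, so they differ by at most $L(1-\gamma)$ at each state. Since $|A^\pi|\le2L$,
$$
\|W_1-W_\gamma\|_\infty\le2L^2(1-\gamma).
$$

Along a parameter direction of sup-norm one, the logarithm of an action probability has derivative at most $2$ in absolute value. For the probability of an episode, the bound is $2L$. The derivatives of $d_{\pi,\beta}(s)$ are therefore bounded by $4L$, and those of $V^\pi$, $Q^\pi$ and $J$ by $2L^2$. By the product rule, $W_\beta$ is $16L^2$-Lipschitz in the sup-norm.

The discrete Gronwall inequality now bounds the sup-distance between the two parameter vectors at iteration $t$ by $\frac{1-\gamma}8e^{16L^2\eta t}$. Multiplying by the Lipschitz constant $2L^2$ of $J$ proves the claim. ∎
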